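# Elementary proofs for uncertain convex inequalities with polyhedral uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Optimization requires a constraint to hold in every scenario of an uncertainty set. This is hard to enforce when the constraint is convex in the uncertain parameters. Roos, den Hertog, Ben-Tal, de Ruiter and Zhen studied constraints $f(A(x)\zeta+b(x))\le 0$, with $f$ closed and convex and $\zeta$ in a nonempty polyhedron in standard form. They obtained an exact linear adjustable robust reformulation and derived a finite convex safe approximation from it. We give simpler, self-contained proofs of both results. The safe approximation follows from one application of Jensen's inequality, without the reformulation, conjugates, duality or decision rules. Both directions of the reformulation, originally obtained from biconjugation and linear programming duality, follow from a single multiplier lemma that we prove by a short induction.

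## 1 Introduction

In Robust Optimization, the difficulty of a constraint depends on how the uncertainty enters it. If the dependence is concave, Fenchel duality provides a general route to the robust counterpart (Ben-Tal et al., 2015). If it is convex, finding the worst case means maximizing a convex function, and one usually settles for a *safe approximation*: a tractable condition that implies the robust constraint.

Zhen et al. (2017) constructed such approximations for second-order cone and semidefinite constraints with polyhedral uncertainty. Roos et al. (2019) extended them to arbitrary closed convex functions in two steps. Their Theorem 1, whose proof they credit to Erick Delage, rewrites the constraint as a linear Adjustable Robust Optimization (ARO) problem. Their Theorems 2 and 3 then obtain safe approximations by means of linear decision rules (Ben-Tal et al., 2004). Bertsimas et al. (2023) later gave a broader framework, based on the Reformulation-Linearization Technique, which also passes through the conjugate function.

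In this paper, we reprove Theorems 1–3 of Roos et al. (2019) with no additional assumptions. The table compares the arguments.

| Result | Original proof | Present proof |
|---|---|---|
| Exact reformulation | Fenchel–Moreau theorem and strong linear programming (LP) duality with attainment | One induction, using the definition of convexity and the existence of suprema |
| Safe approximation | The exact reformulation, a lifted uncertainty set, its support function, a decision rule and two robust counterpart calculations | Jensen's inequality, with one limit for zero weights |

The ingredients are classical, and our contribution is the resulting proofs. The statement of Lemma 1 below is a special case of Rockafellar (1970, Theorem 28.2). In its proof, a constraint is either dropped or turned into an equation. This device comes from inductive proofs of Farkas' lemma, such as Bartl (2012), and we recall a related treatment of affine constraints in Berge and Ghouila-Houri (1965). The multiplier is then chosen as in the extension step of the Hahn–Banach theorem.

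Our proof of the safe approximation checks a certificate by direct substitution, as is done for containment of polytopes and spectrahedra (Kellner et al., 2013). Leclère (2026) gives a related account of affine decision rules in terms of perspective cones, directed at the question of when they are exact.

Section 2 contains the proofs and Section 3 concludes. As in the original statements, $f$ is real-valued in the main text. Appendix A covers functions that take the value $+\infty$.

**Notation.** For a convex function $f:\mathbb R^p\to\mathbb R$, the *conjugate* is $f^*(w)=\sup_y\{w^\top y-f(y)\}$, and $\operatorname{dom}f^*$ is the set where it is finite. The *recession function* is

$$f_\infty(y)=\lim_{\varepsilon\downarrow0}\varepsilon f(y/\varepsilon).$$

This limit exists in $\mathbb R\cup\{+\infty\}$ because difference quotients of convex functions are monotone. At $t=0$, the *perspective* $tf(y/t)$ is read as $f_\infty(y)$. We write $M_i$ for the $i$-th column of a matrix $M$.

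## 2 The Robust Counterpart

### 2.1 Reformulation to ARO

Let $f:\mathbb R^p\to\mathbb R$ be closed and convex, and let

$$U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\},\qquad D\in\mathbb R^{q\times L},\quad d\in\mathbb R^q,$$

be nonempty. The decision $x$ stays fixed in all arguments, so we abbreviate $A=A(x)\in\mathbb R^{p\times L}$ and $b=b(x)\in\mathbb R^p$. The robust constraint is

$$f(A\zeta+b)\le0\qquad\forall\zeta\in U.\tag{P}$$

The exact reformulation rests on the following lemma.

**Lemma 1.** *Let $X$ be an affine subspace of $\mathbb R^N$, let $\varphi:X\to\mathbb R$ be convex, and let $g_1,\dots,g_m:X\to\mathbb R$ be affine. Suppose that $S=\{y\in X\mid g_i(y)\le0\ \forall i\}$ is nonempty and that $\varphi\ge0$ on $S$. Then there are $\mu_1,\dots,\mu_m\ge0$ such that $\varphi+\sum_i\mu_ig_i\ge0$ on $X$.*

*Proof.* We use induction on $m$, for all $X$ at once. The case $m=0$ is trivial. Put $g=g_m$ and $Q=\{y\in X\mid g_i(y)\le0\ \forall i<m\}$. If $\varphi\ge0$ on $Q$, take $\mu_m=0$ and apply the induction hypothesis.

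Otherwise some $y_0\in Q$ has $\varphi(y_0)<0$, and hence $g(y_0)>0$. The segment from $y_0$ to a point of $S$ lies in $Q$ and meets $H=\{y\in X\mid g(y)=0\}$. So $Q\cap H$ is a nonempty subset of $S$. The induction hypothesis on $H$ gives $\mu_1,\dots,\mu_{m-1}\ge0$ such that

$$\psi:=\varphi+\sum_{i<m}\mu_ig_i\ge0\quad\text{on }H.$$

Whenever $g(y)>0>g(y')$, the convex combination $\frac{g(y)y'-g(y')y}{g(y)-g(y')}$ lies in $H$. Convexity of $\psi$ then gives $g(y)\psi(y')-g(y')\psi(y)\ge0$, that is,

$$-\frac{\psi(y)}{g(y)}\le-\frac{\psi(y')}{g(y')}.$$

The affine function $g$ takes a positive value and the value zero, so it takes both signs. Hence the supremum $\mu_m$ of the left-hand sides is finite and is at most every right-hand side. This says that $\psi+\mu_mg\ge0$ off $H$, and on $H$ we know it already. Finally, $\psi(y_0)\le\varphi(y_0)<0$, so $\mu_m\ge-\psi(y_0)/g(y_0)>0$. $\square$

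An affine equation is a pair of inequalities, so the lemma also allows equations, with multipliers of arbitrary sign.

**Theorem 1** (Roos et al., 2019, Theorem 1). *For $f$ and $U$ as above,* (P) *is equivalent to*

$$\forall w\in\operatorname{dom}f^*\ \ \exists\lambda\in\mathbb R^q:\qquad d^\top\lambda+b^\top w-f^*(w)\le0,\qquad D^\top\lambda\ge A^\top w.\tag{1}$$

*Proof.* Assume (P), and let $w\in\operatorname{dom}f^*$. By the definition of $f^*$, the affine function $\varphi(\zeta)=f^*(w)-w^\top(A\zeta+b)$ satisfies $\varphi(\zeta)\ge-f(A\zeta+b)\ge0$ on $U$. Lemma 1 gives $\lambda\in\mathbb R^q$ and $\mu\ge0$ with

$$f^*(w)-w^\top(A\zeta+b)+\lambda^\top(D\zeta-d)-\mu^\top\zeta\ge0\qquad\forall\zeta\in\mathbb R^L.$$

A nonnegative affine function on $\mathbb R^L$ has a nonnegative constant term and zero slope. These two facts give the two inequalities in (1).

Conversely, assume (1), let $\zeta\in U$, and put $z=A\zeta+b$. Apply Lemma 1 to $\varphi(y)=f(y)-f(z)$ and the equations $z-y=0$. It gives a vector $w$ with $f(y)-f(z)+w^\top(z-y)\ge0$ for all $y$, so $f^*(w)=w^\top z-f(z)<\infty$. With the corresponding $\lambda$ from (1),

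$$f(z)=\zeta^\top A^\top w+b^\top w-f^*(w)\le\zeta^\top D^\top\lambda+b^\top w-f^*(w)=d^\top\lambda+b^\top w-f^*(w)\le0.\qquad\square$$

For linear $f$, Theorem 1 is the affine form of Farkas' lemma. For $U=\{0\}$, applied to the functions $f-c$ with $c\in\mathbb R$, it is the identity $f=f^{**}$. Every proof must therefore establish or cite both facts. The original proof cites them, and so occupies fewer lines than Lemma 1 and Theorem 1 together. The saving here is in the complete argument, where one induction replaces both duality theorems. It needs no separation theorem, compactness argument or closedness of finitely generated cones.

### 2.2 Safe Approximation

The next proof uses nothing from Section 2.1. The idea is that the certificate expresses every point $A\zeta+b$ as a weighted average of the same $L+1$ points, with weights that depend on $\zeta$.

**Theorem 2** (Roos et al., 2019, Theorem 3). *Let $f$ and $U$ be as above. Suppose that $u,r\in\mathbb R^q$ and $V\in\mathbb R^{q\times p}$ satisfy*

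$$\begin{cases}
d^\top u+(1+d^\top r)\,f\!\left(\dfrac{b+V^\top d}{1+d^\top r}\right)\le0,\qquad 1+d^\top r\ge0,\\[3mm]
(-D_i^\top r)\,f\!\left(\dfrac{A_i-V^\top D_i}{-D_i^\top r}\right)\le D_i^\top u,\qquad -D_i^\top r\ge0,\qquad i=1,\dots,L.
\end{cases}\tag{2}$$

*Then* (P) *holds.*

*Proof.* Put

$$(z_0,t_0,s_0)=(b+V^\top d,\ 1+d^\top r,\ -d^\top u),\qquad(z_i,t_i,s_i)=(A_i-V^\top D_i,\ -D_i^\top r,\ D_i^\top u).$$

Then (2) says that $t_i\ge0$ and $t_if(z_i/t_i)\le s_i$ for $i=0,\dots,L$. Let $\zeta\in U$, and set $\zeta_0=1$ and $z=A\zeta+b$. Since $D\zeta=d$,

$$\sum_{i=0}^L\zeta_i\,(z_i,t_i,s_i)=(z,1,0).$$

If all $t_i$ are positive, Jensen's inequality with weights $\zeta_it_i$ gives

$$f(z)=f\Big(\sum_i\zeta_it_i\,\frac{z_i}{t_i}\Big)\le\sum_i\zeta_i\,t_if\Big(\frac{z_i}{t_i}\Big)\le\sum_i\zeta_is_i=0.$$

In general, put $\tau_i=\max\{t_i,\varepsilon\}$ and $T=\sum_i\zeta_i\tau_i$ for $\varepsilon>0$. The same inequality with weights $\zeta_i\tau_i/T$ reads

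$$f(z/T)\le\frac1T\sum_i\zeta_i\,\tau_if(z_i/\tau_i).\tag{3}$$

As $\varepsilon\downarrow0$, we have $T\to1$ and, by the definition of the perspective, $\tau_if(z_i/\tau_i)\to t_if(z_i/t_i)\le s_i$. Since $f$ is closed, $f(z)\le\sum_i\zeta_is_i=0$. $\square$

The other approximation of Roos et al. (2019), and their comparison of the two, follow immediately.

**Corollary 1** (Roos et al., 2019, Theorem 2 and the last claim of Theorem 3). *Let $f$ and $U$ be as above. The system*

$$d^\top u+f(b+V^\top d)\le0,\qquad f_\infty(A_i-V^\top D_i)\le D_i^\top u,\quad i=1,\dots,L,\tag{4}$$

*in the variables $u$ and $V$ is a safe approximation of* (P). *System* (2) *is at least as tight: it is solvable whenever* (4) *is.*

*Proof.* System (4) is system (2) with $r=0$. $\square$

The improvement can be strict. Take $f(z)=z^2-1$, $A=(1\ \ {-1})$, $b=0$, $D=(1\ \ 1)$ and $d=1$. Then $(u,V,r)=(0,0,-1)$ solves (2). However, $f_\infty$ is finite only at $0$, so (4) would require both $V=1$ and $V=-1$.

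The decision rule of the original derivation can be read off afterwards. For $w\in\operatorname{dom}f^*$, the definition of $f^*$ gives

$$w^\top z_i-t_if^*(w)\le t_if(z_i/t_i)\le s_i,\qquad i=0,\dots,L,$$

where the case $t_i=0$ follows by taking a limit. These $L+1$ inequalities say exactly that $\lambda=u+Vw-rf^*(w)$ satisfies (1).

## 3 Conclusions

For a closed convex function and a nonempty polyhedral uncertainty set in standard form, the exact reformulation and the safe approximation have independent elementary proofs. The reformulation consists of two applications of one multiplier lemma. The approximation, which is the result used in computations, needs no duality: its validity is Jensen's inequality, and the variables $r$ and $V$ choose the weights and points to which that inequality is applied.

## References

Bartl, D. (2012). A very short algebraic proof of the Farkas Lemma. *Mathematical Methods of Operations Research*, 75(1):101–104.

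Ben-Tal, A., den Hertog, D., and Vial, J.-Ph. (2015). Deriving robust counterparts of nonlinear uncertain inequalities. *Mathematical Programming*, 149(1-2):265–299.

Ben-Tal, A., Goryashko, A., Guslitzer, E., and Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376.

Berge, C. and Ghouila-Houri, A. (1965). *Programming, Games and Transportation Networks*. Methuen.

Bertsimas, D., den Hertog, D., Pauphilet, J., and Zhen, J. (2023). Robust convex optimization: A new perspective that unifies and extends. *Mathematical Programming*, 200(2):877–918.

Kellner, K., Theobald, T., and Trabandt, C. (2013). Containment problems for polytopes and spectrahedra. *SIAM Journal on Optimization*, 23(2):1000–1020.

Leclère, V. (2026). When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

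Roos, E., den Hertog, D., Ben-Tal, A., de Ruiter, F. J. C. T., and Zhen, J. (2019). Approximation of hard uncertain convex inequalities. Manuscript, February 27, 2019.

Zhen, J., de Ruiter, F. J. C. T., and den Hertog, D. (2017). Robust optimization for models with uncertain SOC and SDP constraints. *Optimization Online*.

## A Extended-Valued Functions

Some applications, such as negative entropy, involve a closed convex function $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. Fix a point $a$ with $f(a)<\infty$. The recession function is now

$$f_\infty(y)=\lim_{\varepsilon\downarrow0}\varepsilon f(a+y/\varepsilon),$$

which does not depend on $a$ (Rockafellar, 1970, Theorem 8.5).

**Proposition 1.** *Theorems 1 and 2 and Corollary 1 hold for every closed convex $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ that is finite somewhere.*

*Proof.* For Theorem 2, replace the point $z_i/\tau_i$ in (3) by $a+z_i/\varepsilon$ whenever $t_i=0$. The weighted average of the points changes by $O(\varepsilon)$, so it still tends to $z$, and the right-hand side has the required limit. The rest of the proof, and that of Corollary 1, is unchanged.

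In Theorem 1, the proof that (P) implies (1) is unchanged. For the converse, assume (1) and suppose that $f(z)>0$ for some $z=A\zeta+b$ with $\zeta\in U$. We reduce to the real-valued case by the standard Lipschitz (Pasch–Hausdorff) envelope.

Since $f$ is closed, there are $\delta,\rho>0$ such that $f(y)\ge\delta$ for $\|y-z\|\le\rho$ and $f(y)\ge f(a)-1$ for $\|y-a\|\le\rho$. Convexity along rays from $a$ gives $f(y)\ge f(a)-1-\|y-a\|/\rho$ for all $y$. Hence, for $K$ large enough, $f(y)+K\|y-z\|\ge\delta$ for all $y$. Define

$$h(v)=\inf_y\{f(y)+K\|y-v\|\}.$$

This function is convex, and it is real-valued because

$$\delta-K\|v-z\|\le h(v)\le f(a)+K\|a-v\|.$$

Moreover $h\le f$, so $h^*\ge f^*$, and (1) for $f$ implies (1) for $h$. Theorem 1 applied to $h$ gives $h(z)\le0$, contradicting $h(z)\ge\delta$. $\square$
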